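\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prefix}{\sqsubseteq}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\constr}{{\mathrm{constr}}}
\newcommand{\cdim}{\mathrm{cdim}}
\newcommand{\G}{{\mathcal{G}}}
\newcommand{\Ghat}{\widehat{\G}}
\newcommand{\D}{{\mathcal{D}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf Point Masses Turn Supergales into Gales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hitchcock and, independently, Fenner (2002) proved that gales can
replace supergales in the definition of constructive dimension. We
give a simpler proof. For $0 \leq r<t$ with $t$ computable, a single
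sum of point masses turns any constructive $r$-supergale into a
constructive $t$-gale that is at least as large on every string.
\end{abstract}

\section{Introduction}

Gales and supergales are betting strategies that Lutz \cite{Lutz:DCC}
devised in order to effectivize Hausdorff dimension. The difference
between them is that a supergale may discard capital. Without
computability constraints this hardly matters, since the discarded
capital can be put back. For constructive strategies, which are only
approximated from below, this repair fails: finding the amount
discarded requires a subtraction.

Lutz \cite{Lutz:DISS} based constructive dimension on supergales and
asked whether gales would do as well. Hitchcock \cite{Hitchcock:GSCD}
showed that they do. His theorem says that for computable
$0 \leq r<t$, the success set of a constructive $r$-supergale $d$ is
contained in that of some constructive $t$-gale. His proof counts the
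strings on which $d$ exceeds a threshold, builds a gale for each
length from these strings, and adds the gales with weights given by a
third exponent between $r$ and $t$. Fenner \cite{Fenner} independently
proved the result for all well-balanced computable measures. He uses
infinitely many thresholds, splits each threshold set into prefix sets
to check the gale condition, and takes a weighted sum over the
thresholds. One can also pass through Mayordomo's characterization of
dimension by Kolmogorov complexity \cite{Mayordomo}, where the gale is
built from a set of compressible strings.

The proof given here has no intermediate set of strings. For every
string $v$ we put mass $2^{-t|v|}d(v)$ on the one sequence
$v000\cdots$. The gale condition is then the additivity of mass, and a
single term of the sum shows that the resulting gale is at least $d$.
Thresholds, definitions by cases, and weights that restore
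unboundedness are no longer needed. What we keep from Hitchcock and
Fenner is the use of the gap $t-r$ to make a geometric series converge.

The ingredients have precedents. Summing over all lengths with
convergent weights is the usual way to compare prefix complexity with
a priori complexity \cite{DH}. Nandakumar, Akhil, and Vishnoi
\cite[Definition 7]{NAV}, following Hitchcock and Mayordomo \cite{HM},
use the values of a gale as weights in a length-by-length smoothing
construction. Point masses on eventually zero sequences are a standard
device in effective measure theory; see \cite[Section 2.5]{Reimann}.

Hitchcock's paper ends with two questions about optimal gales. Because
our gale dominates $d$ pointwise, the first has a positive answer as
an immediate corollary. We close with a separate argument, again with
point masses, that answers the second.

\section{Preliminaries}

Strings are elements of $\{0,1\}^*$, and sequences are elements of the
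Cantor space $\C=\{0,1\}^\N$. We use $|w|$ for the length of a string
$w$ and $\lambda$ for the string of length $0$. The relation
$w \prefix x$ means that the string or sequence $x$ begins with $w$,
and $S[0..n-1]$ consists of the first $n$ bits of $S$. Appending
infinitely many zeros to a string $v$ gives the sequence $v0^\infty$.

We call $g:\{0,1\}^* \to [0,\infty)$ {\em constructive} if $g(w)$ is
the limit of a nondecreasing sequence of rationals $h(w,n)$ computable
from $w$ and $n$. (Subtracting $2^{-n}$ makes the approximations
strictly smaller than $g(w)$, as required in \cite{Hitchcock:GSCD}.) A
convergent series of nonnegative, uniformly constructive terms has a
constructive sum: take the approximations to be nonnegative, and at
stage $n$ add the $n$th approximations of the first $n$ terms.

\section{Constructive Dimension}

The following notions are due to Lutz \cite{Lutz:DCC,Lutz:DISS}. Our
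notation follows \cite{Hitchcock:GSCD}.

\begin{definition}
For $s \geq 0$, an {\em $s$-supergale} is a function
$d:\{0,1\}^* \to [0,\infty)$ that satisfies
\begin{equation}\label{eq:supergale}
d(w0)+d(w1) \leq 2^s d(w)
\end{equation}
at every string $w$. It is an {\em $s$-gale} if the two sides are
always equal. Its {\em success set} $S^\infty[d]$ consists of the
sequences $S$ with $\limsup_{n} d(S[0..n-1])=\infty$.
\end{definition}

\begin{notation}
Given $X \subseteq \C$, let $\Ghat_\constr(X)$ be the set of
$s \geq 0$ such that $X$ lies in the success set of a constructive
$s$-supergale. Define $\G_\constr(X)$ in the same way with $s$-gales.
\end{notation}

\begin{definition}
The number $\cdim(X)=\inf \Ghat_\constr(X)$ is the {\em constructive
dimension} of $X$.
\end{definition}

The rest of this section is needed only for the two corollaries on
optimal gales.

\begin{definition}
A supergale $d^*$ is {\em multiplicatively optimal} for a class $\D$
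of supergales if each member of $\D$ is bounded above by a constant
multiple of $d^*$. It is {\em successively optimal} for $\D$ if
$S^\infty[d^*]$ contains the success set of each member of $\D$.
\end{definition}

\begin{theorem}[Lutz \cite{Lutz:DISS}]\label{th:optimal}
If $r \geq 0$ is computable, then the class of constructive
$r$-supergales has a multiplicatively optimal member.
\end{theorem}

\section{The Dominance of Gales}

\begin{theorem}\label{th:main}
Suppose that $0 \leq r<t$ and that $t$ is computable. For every
constructive $r$-supergale $d$ there is a constructive $t$-gale $d'$
with $d'(w) \geq d(w)$ for all strings $w$. In particular,
$S^\infty[d] \subseteq S^\infty[d']$.
\end{theorem}

\begin{proof}
Define
$$m(w)=\sum_{v \,:\, w \prefix v0^\infty} 2^{-t|v|}d(v)
\qquad\text{and}\qquad d'(w)=2^{t|w|}m(w).$$
By \eqref{eq:supergale} and induction on $n$, we have
$\sum_{|v|=n} d(v) \leq 2^{rn}d(\lambda)$. Hence
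$$m(w) \leq d(\lambda)\sum_{n=0}^\infty 2^{(r-t)n}<\infty.$$
The sequences that extend $w$ are partitioned into those that extend
$w0$ and those that extend $w1$. So $m(w)=m(w0)+m(w1)$, which says
that $d'$ is a $t$-gale. It is constructive because the condition
$w \prefix v0^\infty$ is decidable and the terms
$2^{t(|w|-|v|)}d(v)$ are nonnegative and uniformly constructive.
Finally, the term $v=w$ gives $d'(w) \geq d(w)$.
\end{proof}

Theorem \ref{th:main} contains Hitchcock's conversion theorem
\cite[Theorem 4.1]{Hitchcock:GSCD}, and the characterization of
dimension follows as it does there.

\begin{theorem}[Hitchcock \cite{Hitchcock:GSCD}, Fenner \cite{Fenner}]
\label{th:dimension}
Every set $X \subseteq \C$ satisfies $\cdim(X)=\inf \G_\constr(X)$.
\end{theorem}

\begin{proof}
The inclusion $\G_\constr(X) \subseteq \Ghat_\constr(X)$ gives
$\cdim(X) \leq \inf \G_\constr(X)$. Conversely, each rational
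$t>\cdim(X)$ exceeds some $r \in \Ghat_\constr(X)$, and so belongs to
$\G_\constr(X)$ by Theorem \ref{th:main}.
\end{proof}

Pointwise domination also answers the first question in
\cite{Hitchcock:GSCD}.

\begin{corollary}\label{co:multiplicative}
If $0 \leq r<t$ are computable, then some constructive $t$-gale is
multiplicatively optimal for the constructive $r$-supergales.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to the supergale of Theorem
\ref{th:optimal}.
\end{proof}

The second question asks whether successive optimality is possible
with $t=r$. The series for $m$ may then diverge, so we place a mass
only where the earlier masses have not already done its job. This
argument is longer, and none of the results above depends on it. The
thresholds and final weights are those of Fenner \cite{Fenner}, who
adapts an argument of Schnorr. Capping the mass in each cylinder is the
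idea behind Frostman's lemma. Related results compare strong and
vehement partial randomness \cite{Reimann,HHSY}, and the
stage-by-stage covers of \cite{HHSY} are close in spirit to our
construction.

\begin{theorem}\label{th:same}
Suppose that $r \geq 0$ is computable. For every constructive
$r$-supergale $d$ there is a constructive $r$-gale $d'$ with
$S^\infty[d] \subseteq S^\infty[d']$.
\end{theorem}

\begin{proof}
Fix a computable sequence of rationals $c_n$ with
$2^{-rn} \leq c_n \leq 2\cdot 2^{-rn}$. For each $k \in \N$ run the
following process, starting with no mass and writing $m_k(w)$ for the
mass placed on sequences that extend $w$. Enumerate
$U_k=\{v \mid d(v)>2^k\}$. When $v$ appears, add mass $c_{|v|}$ at
$v0^\infty$, unless $m_k(w) \geq c_{|w|}$ already holds for some
$w \prefix v$. The test involves only finitely many rationals, so it is
decidable. Whichever way it comes out, from then on
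\begin{equation}\label{eq:covered}
m_k(w) \geq 2^{-r|w|} \quad\text{for some } w \prefix v.
\end{equation}

Let $B_k$ be the set of strings in $U_k$ with no proper prefix in
$U_k$. Each $v \in U_k$ extends exactly one $u \in B_k$; charge any
mass added for $v$ to this $u$. All mass charged to $u$ counts toward
$m_k(u)$, so a new charge can occur only while the earlier ones total
less than $c_{|u|}$. Each charge is at most $2\cdot 2^{-r|u|}$, so the
total charged to $u$ is at most $4\cdot 2^{-r|u|}$. Now let $m_k$
denote the limit of the process. Then
$$m_k(\lambda) \leq 4\sum_{u \in B_k} 2^{-r|u|}
\leq 2^{2-k}\sum_{u \in B_k} 2^{-r|u|}d(u) \leq 2^{2-k}d(\lambda).$$
The last step is the Kraft inequality for supergales
\cite{Lutz:DCC}: $\sum_{u \in B} 2^{-r|u|}d(u) \leq d(\lambda)$ for
every $r$-supergale $d$ and every prefix-free set $B$.

It follows that $d'(w)=2^{r|w|}\sum_{k} k\, m_k(w)$ is finite. The
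functions $m_k$ are uniformly constructive and satisfy
$m_k(w)=m_k(w0)+m_k(w1)$, so $d'$ is a constructive $r$-gale. If
$S \in S^\infty[d]$, then for every $k$ some prefix of $S$ lies in
$U_k$, and \eqref{eq:covered} gives a prefix $w$ of $S$ with
$d'(w) \geq k$. Thus $S \in S^\infty[d']$.
\end{proof}

\begin{corollary}\label{co:successive}
If $r \geq 0$ is computable, then some constructive $r$-gale is
successively optimal for the constructive $r$-supergales.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:same} to the supergale of Theorem
\ref{th:optimal}.
\end{proof}

\end{document}
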